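# How Much Can Global-Local Shrinkage Lose to Ridge Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

Horseshoe regression is known to predict better than ridge regression when a few orthogonalized coefficients are large and the rest are zero. We ask how much it can lose to ridge when the design and the signal are arbitrary and both methods are optimally tuned. Over designs of rank $n$ and condition number at most $\kappa$, the worst ratio of excess predictive risks is asymptotic to $\frac32\log\min(n,\kappa^4)$. For a local prior with tail index $\gamma<4$, the constant is $2-\gamma/2$. No data-driven choice of the global parameter, and no hyperprior on it, reduces this constant. We also find the asymptotic ratio for a range of polynomially decaying singular values.

We then characterize the priors which avoid this loss. Under a mild condition at the origin, a normal scale mixture is within a constant factor of ridge for every design and signal if and only if its local scale satisfies $\mathbb P(\lambda>L)=O(L^{-4}\log^2L)$. Tail index four is the only index at which this guarantee is compatible with the exact sparse minimax constant. A prior of index four can have at most $1+\varepsilon$ times the risk of ridge on every problem, and a vanishing fraction of it on sparse problems with large signals.

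## 1 Introduction

Consider the high dimensional regression model

$$y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N_n(0,\sigma^2I_n),\tag{1}$$

where $X$ is a fixed $n\times p$ matrix of rank $n$ and $\sigma$ is known. In the global-local regression of Polson and Scott [2012], the coefficients of the principal components of $X$ receive the prior

$$\alpha_i\mid\lambda_i\sim\mathcal N(0,\sigma^2\tau^2\lambda_i^2),\qquad \lambda_i\sim\pi\quad\text{independently}.\tag{2}$$

Ridge regression is the case $\lambda_i=1$. A half-Cauchy $\pi$ gives the horseshoe of Carvalho et al. [2010]. Other choices give the three-parameter Beta (TPB) prior of Armagan et al. [2011] and the generalized double Pareto (GDP) prior of Armagan et al. [2013].

Bhadra et al. [2019] proved that the horseshoe beats ridge for sparse, large signals when all singular values of $X$ equal one. Deb [2021] extended the comparison to singular values in a short interval, and derived Stein's unbiased risk estimate (SURE) for TPB and GDP regression. In his simulations the optimally tuned TPB and horseshoe estimates were nearly indistinguishable.

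These results describe what is gained by introducing local parameters. A user who does not know whether the signal is sparse also needs to know what can be lost. We therefore ask: *by what factor can optimally tuned global-local regression be worse than optimally tuned ridge, and for which priors is this factor bounded?*

With equal singular values the factor is bounded for all the priors just named. With unequal singular values the tail of $\pi$ decides the answer. The horseshoe can lose an unbounded factor, which we determine with its leading constant. The TPB prior with $b=2$, the GDP prior with shape four and the Student $t_4$ prior cannot.

Section 2 sets up the comparison and reviews related work. Section 3 states the results, and Section 4 applies them to familiar priors. After a conclusion, the Appendix gives the proofs.

## 2 The problem setup and related literature

### 2.1 Predictive risk in orthogonalized coordinates

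Write $X=UDW^\top$ with $D=\operatorname{diag}(d_1,\dots,d_n)$ and $d_1\ge\dots\ge d_n>0$. Let $\alpha=W^\top\beta$ and $\hat\alpha=D^{-1}U^\top y$, and put

$$x_i=d_i\hat\alpha_i/\sigma,\qquad \mu_i=d_i\alpha_i/\sigma .$$

Then $x_i\sim\mathcal N(\mu_i,1)$ independently, and component $i$ has effective global scale $\tau d_i$.

For a single component with scale $v$, we write throughout

$$s=v\lambda,\qquad Z=\frac1{1+s^2},\qquad w=1-Z,\qquad \Lambda(x)=\sqrt Z\,e^{wx^2/2}.$$

Let $\phi$ be the standard normal density. The marginal density of $x$ is $m_v(x)=\mathbb E_\pi[\sqrt Z\phi(x\sqrt Z)]$, and the posterior mean of $\mu$ is

$$\delta_v(x)=x\,\bar w_v(x),\qquad \bar w_v(x)=\mathbb E(w\mid x)=\frac{\mathbb E_\pi[w\Lambda(x)]}{\mathbb E_\pi[\Lambda(x)]}.\tag{3}$$

Since $\bar w_v'(x)=x\operatorname{Var}(w\mid x)$, the weight $\bar w_v(x)$ is nondecreasing in $|x|$.

Let $r(v,\mu)=\mathbb E_\mu(\delta_v(x)-\mu)^2$. For ridge regression this risk is $r_R(v,\mu)=(\mu^2+v^4)/(1+v^2)^2$, which satisfies

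$$r_R(v,\mu)\ge\frac{\mu^2+v^4}{4\max(1,v)^4},\qquad r_R(v,\mu)\ge\frac{\mu^2}{1+\mu^2}.\tag{4}$$

The total risks are

$$R_\pi(\tau)=\sum_{i=1}^n r(\tau d_i,\mu_i),\qquad R_R(\tau)=\sum_{i=1}^n r_R(\tau d_i,\mu_i).$$

Thus $\sigma^2R_\pi(\tau)$ is the predictive risk less the irreducible term $n\sigma^2$. It is also the expectation of SURE as normalized in Equation (8) of Deb [2021]. We denote the infima over $\tau>0$ by $R_\pi^*$ and $R_R^*$.

**Definition 1** (Worst-case ratio to ridge). *Set*

$$\Gamma_\pi(D)=\sup_{\mu\ne0}\frac{R_\pi^*}{R_R^*},\qquad \Gamma_\pi(n,\kappa)=\sup_{D:\ d_1/d_n\le\kappa}\Gamma_\pi(D),\qquad \Gamma_\pi=\sup_{n,\kappa}\Gamma_\pi(n,\kappa).$$

**Definition 2** (Tuned estimate). *A tuned estimate has the form $\tilde\mu_i=\int\delta_{\tau d_i}(x_i)\,Q(\mathrm d\tau)$, where $\delta_0=0$ and $Q$ is a probability distribution on $[0,\infty)$. The distribution $Q$ is common to all components, and may depend measurably on the data and on $\mu$.*

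This covers the optimal $\tau$, minimization of SURE, marginal maximum likelihood, and the posterior mean under any hyperprior on $\tau$.

### 2.2 The class of local priors

We assume throughout that $\pi$ is a distribution on $(0,\infty)$ such that, for some $C_0,\ell_0>0$,

$$\mathbb P(\lambda\le u)\le C_0\,\mathbb P(u<\lambda\le2u)\qquad\text{for }0<u\le\ell_0.\tag{A}$$

This holds if $\lambda$ is bounded away from zero. It also holds if $\lambda$ has a density which near zero is either nondecreasing or regularly varying with index greater than $-1$.

**Definition 3** (Tail index). *The prior has tail index $\gamma\in(0,\infty)$ if $\mathbb P(\lambda>L)=L^{-\gamma+o(1)}$ as $L\to\infty$.*

### 2.3 Earlier risk comparisons

Comparisons with ridge that hold for every design are known for several linear methods. Dhillon et al. [2013] showed, component by component, that principal component regression has at most four times the risk of ridge. Ali et al. [2019] obtained the factor $1.69$ for gradient flow. Wu et al. [2025] showed that gradient descent is always within a constant of ridge and can be polynomially better. We pose the same question for nonlinear posterior means. The criterion also resembles the risk inflation of Foster and George [1994] and Donoho and Johnstone [1994], where the benchmark is ideal subset selection and the price is $2\log n$.

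For equal singular values, van der Pas et al. [2014] showed that the horseshoe acts like a threshold at $\sqrt{2\log(1/\tau)}$. Ghosh and Chakrabarti [2017] obtained the exact sparse minimax constant for horseshoe-type priors. The closest recent work is Han [2026]. For smooth priors whose index in our notation is below four, it gives the exact asymptotics of the null risk and a higher order ranking of optimally tuned sparse risks. All those priors are equivalent to first order, and no claim is made about index four. Our estimates of the threshold are coarser, but hold without smoothness of $\pi$.

Logarithmic factors also appear in the contraction rates of heavy-tailed series priors (Agapiou et al. [2025]). There they are related to the cost that separable rules pay for adapting to unknown smoothness (Cai [2008]). The loss found here persists when $\tau$ is chosen with full knowledge of the signal.

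## 3 Main ideas and results

At a small scale $v$, a null component costs about $v^4$ under ridge, but about $v^\gamma$ under a prior of index $\gamma<4$. When the singular values are equal, retuning $\tau$ absorbs this difference up to a constant factor.

Suppose instead that the design has a few strong directions and many weak ones. To keep the weak directions as quiet as ridge does, the global-local method must make $\tau$ polynomially smaller. This imposes a high threshold on the strong directions. Signals just below that threshold are lost, although ridge estimates each of them with risk close to one.

### 3.1 The worst-case ratio for heavy-tailed priors

**Theorem 1.** *Let $\pi$ have tail index $\gamma<4$. Put $N=\min(n,\kappa^4)$ and fix $\varepsilon>0$.*

*(a) There is a constant $C=C(\pi,\varepsilon)$ such that, for all $n\ge1$ and $\kappa\ge1$,*

$$\Gamma_\pi(n,\kappa)\le\left(2-\frac\gamma2+\varepsilon\right)\log N+C.$$

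*(b) For all sufficiently large $N$, there are a design with $d_1/d_n\le\kappa$ and a signal $\mu\neq 0$ for which every tuned estimate satisfies*

$$\mathbb E\|\tilde\mu-\mu\|^2\ge\left(2-\frac\gamma2-\varepsilon\right)(\log N)\,R_R(1).$$

*Consequently $\Gamma_\pi(n,\kappa)\sim(2-\gamma/2)\log\min(n,\kappa^4)$ as $\min(n,\kappa)\to\infty$.*

**Remark 1.** The proof is in A.3. The signal in part (b) is sparse and its nonzero components tend to infinity. These two properties therefore do not ensure that the horseshoe beats ridge once the singular values are spread out. The ridge competitor uses the fixed value $\tau=1$.

### 3.2 Polynomially decaying singular values

The design used for Theorem 1(b) has two distinct singular values. The ratio is also unbounded for power-law spectra, where it has a different order. For $\nu>1/4$ define

$$c_\nu=\int_0^\infty\frac{\mathrm dx}{(1+x^{2\nu})^2},\qquad \Psi_\nu(B)=\left\{\frac{4\nu B}{(4\nu+1)c_\nu}\right\}^{4\nu/(4\nu+1)}.$$

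**Theorem 2.** *Let $\pi$ have tail index $\gamma<4$, and let $d_i=i^{-\nu}$ with $1/4<\nu<1/\gamma$. As $n\to\infty$,*

$$\Gamma_\pi(D)\sim\Psi_\nu\big(2(1-\gamma\nu)\log n\big).$$

**Remark 2.** For the horseshoe and eigenvalues $d_i^2=1/i$, the ratio is asymptotic to $(\frac23\log n)^{2/3}$. The proof is in A.4.

### 3.3 Priors which are always within a constant of ridge

The next result does not assume that $\pi$ has a density or a tail index.

**Theorem 3.** *The following are equivalent.*

*(i) $\Gamma_\pi<\infty$.*

*(ii) There is a constant $C$ such that $R_\pi(\tau)\le CR_R(\tau)$ for every $n$, $D$, $\mu$ and $\tau$.*

*(iii) $\mathbb P(\lambda>L)=O(L^{-4}\log^2L)$ as $L\to\infty$.*

**Remark 3.** By (ii), the tuning parameter of ridge can be reused without change. A finite fourth moment of $\lambda$ is sufficient but not necessary. The factor $\log^2L$ arises because false signals occur at $|x|\asymp\sqrt{\log(1/v)}$, and are produced by local scales of order $\sqrt{\log(1/v)}/v$.

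Some condition at the origin is needed. If $\lambda$ had an atom at zero, then $r(v,\mu)\to\mu^2$ while $r_R(v,\mu)\to1$ as $v\to\infty$, so (ii) would fail even for bounded $\lambda$. The proof is in A.5.

The constant can be brought arbitrarily close to one, but not to one.

**Theorem 4.** *(a) For every $\varepsilon>0$ there is an $\eta>0$ with the following property. If $\lambda\ge1$ almost surely and $\mathbb E_\pi(\lambda^2-1)^2\le\eta$, then $R_\pi(\tau)\le(1+\varepsilon)R_R(\tau)$ for every $n$, $D$, $\mu$ and $\tau$.*

*(b) If $\pi$ is not a point mass, then $\Gamma_\pi>1$.*

**Remark 4.** The aim of staying close to the Gaussian-prior rule while limiting its maximum risk goes back to Efron and Morris [1971]. In part (a) the closeness holds as a risk ratio at every signal and every scale. The proof, in A.6, uses the formula for SURE in terms of the posterior moments of $Z$.

### 3.4 Compatibility with sparse minimaxity

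Let $D=I$, and let $\Theta_q$ be the set of vectors with at most $q$ nonzero components. When $q\to\infty$ and $q/n\to0$, the minimax risk over $\Theta_q$ is asymptotic to $2q\log(n/q)$ (Donoho et al. [1992]). In contrast, $R_R^*=n\|\mu\|^2/(n+\|\mu\|^2)$ has supremum $n$ over $\Theta_q$.

**Proposition 1.** *If $\pi$ has tail index $\gamma$, then in this setting*

$$\inf_{\tau>0}\sup_{\mu\in\Theta_q}R_\pi(\tau)\sim\max(1,\gamma/4)\cdot2q\log(n/q).$$

For smooth priors with $\gamma<4$ this is contained in Han [2026]. A proof for all $\gamma$ is in A.7.

**Corollary 1.** *If a prior with tail index $\gamma$ attains the sparse minimax constant and has $\Gamma_\pi<\infty$, then $\gamma=4$. Conversely, for every $\varepsilon>0$ there is a prior of index four which attains that constant and has $\Gamma_\pi\le1+\varepsilon$.*

## 4 Consequences for commonly used priors

For the TPB prior, the density of $\lambda$ is proportional to $\lambda^{2a-1}(1+\lambda^2)^{-(a+b)}$. For the GDP prior with shape $a$, we have $\mathbb P(\lambda>L)=\mathbb E\,e^{-\xi^2L^2/2}\asymp L^{-a}$, where $\xi$ is Gamma distributed with shape $a$. For the Student prior, $\lambda^2$ is inverse Gamma. All priors in Table 1 satisfy (A).

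**Table 1:** The worst-case ratio as $N=\min(n,\kappa^4)\to\infty$.

| Prior | Tail index | $\Gamma_\pi(n,\kappa)$ | Sparse minimax constant |
|---|---|---|---|
| Horseshoe | $1$ | $\sim\frac32\log N$ | attained |
| TPB, $b<2$ | $2b$ | $\sim(2-b)\log N$ | attained |
| GDP, $a<4$ | $a$ | $\sim(2-a/2)\log N$ | attained |
| Student $t_f$, $f<4$ | $f$ | $\sim(2-f/2)\log N$ | attained |
| TPB with $b=2$, GDP with $a=4$, $t_4$ | $4$ | bounded | attained |
| TPB with $b>2$, GDP with $a>4$, $t_f$ with $f>4$ | above $4$ | bounded | not attained |

The TPB prior simulated by Deb [2021] has $b=0.3$. Its constant is therefore $1.7$, against $1.5$ for the horseshoe.

## 5 Conclusion

Local priors which are equivalent to first order on sparse problems with equal singular values are separated by their worst-case ratio to ridge. Tails of index below four incur a logarithmic factor on some designs. Tails of index above four miss the sparse minimax constant. At index four both defects can be avoided.

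Our results concern priors on the orthogonalized coefficients, with $\sigma$ known. The lower bound of Theorem 1 covers every way of choosing $\tau$, whereas the upper bounds concern a fixed or optimally chosen $\tau$. The logarithmic ratios are asymptotic, and we have not studied their size for moderate $n$. The value of $\Gamma_\pi$ for the $t_4$ prior, and the corresponding theory for priors placed directly on $\beta$, remain to be determined.

## A Appendix

The positive constants $c,C$ may change from line to line. They depend only on $\pi$ and on exponents that have been fixed. A subscript indicates further dependence. We write $\log_+=\max(\log,0)$.

Multiplying $\lambda$ by a constant only rescales $\tau$. This leaves $R_\pi^*$ unchanged, and a fixed rescaling of $\tau$ changes $R_R(\tau)$ by at most a constant factor. We may therefore take $\ell_0=2$ in (A). The exception is Theorem 4(a), whose proof does not use (A).

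### A.1 Component-wise bounds

Let $J(u)=\mathbb E_\pi[\lambda^{-1};\lambda>u]$. Condition (A) gives $J(1)>0$, and $\mathbb P(\lambda\le u)\le2C_0uJ(u)$ for $u\le2$. Hence, for $u\le1$,

$$J(u)\le J(2u)+u^{-1}\mathbb P(\lambda\le2u)\le(1+4C_0)J(2u).$$

Iterating this inequality, and using $\sqrt Z\le\min(1,1/s)$, we obtain

$$J(1/v)\le Cx^CJ(x/v)\quad(1\le x\le v),\qquad \mathbb E_\pi\sqrt Z\le CJ(1/v)/v\quad(v\ge1).\tag{5}$$

**Lemma 1.** *(a) We have $r(v,\mu)\le1+\mu^2$ and $r(v,\mu)\le r(v,0)+3\mu^2$. Also $r(v,\mu)\to\mu^2$ as $v\to0$, so that $R_\pi^*\le\|\mu\|^2$.*

*(b) We have $\bar w_v(0)\ge c\min(v,1)^2$ and $r(v,0)\ge\bar w_v(0)^2\ge c\min(v,1)^4$.*

*Proof.* (a) Since $\delta_v(x)$ lies between $0$ and $x$, its squared error is at most $\mu^2+(x-\mu)^2$. This gives the first bound, and dominated convergence gives the limit.

As $\delta_v$ is odd and nondecreasing, $\mu\,\mathbb E_\mu\delta_v\ge0$. Thus $r(v,\mu)\le\mu^2+\mathbb E_\mu\delta_v^2$, and

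$$\mathbb E_\mu\delta_v^2=e^{-\mu^2/2}\mathbb E_0[\delta_v^2\cosh\mu x]\le r(v,0)+e^{-\mu^2/2}\mathbb E_0[x^2(\cosh\mu x-1)].$$

The last term equals $1+\mu^2-e^{-\mu^2/2}\le\frac32\mu^2$.

(b) For $v\le1$,

$$\bar w_v(0)\ge\mathbb E_\pi[w\sqrt Z]\ge v^2\,\mathbb E_\pi[\lambda^2(1+\lambda^2)^{-3/2}].$$

For $v\ge1$, restriction to $s>1$ gives $\mathbb E_\pi[w\sqrt Z]\ge2^{-3/2}J(1/v)/v$, so $\bar w_v(0)\ge c$ by (5). Finally, $|\delta_v(x)|\ge\bar w_v(0)|x|$. □

**Lemma 2.** *(a) There is an absolute constant $C$ such that $r(v,0)\le C\,\mathbb E_\pi w^2$. This holds for every distribution of $s$ on $[0,\infty)$, without (A).*

*(b) Under condition (iii) of Theorem 3, $r(v,0)\le Cv^4$.*

*Proof.* Suppose first that $\mathbb E_\pi w\le1/2$, so that $\mathbb E_\pi\Lambda(x)\ge\mathbb E_\pi Z\ge1/2$. For $x\ge0$ put

$$G(x)=\mathbb E_\pi\big[x\sqrt Z\,\phi(x\sqrt Z);\ w>1/4\big].$$

Splitting the numerator of (3) at $w=1/4$ gives

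$$\delta_v(x)\le2xe^{x^2/8}\,\mathbb E_\pi w+2G(x)/\phi(x).$$

Let $t\ge1$. We use this bound on $[0,t]$, and $\delta_v(x)\le x$ beyond $t$. Since $\int_t^\infty x^2\phi\le2t\phi(t)$,

$$r(v,0)\le C\left\{(\mathbb E_\pi w)^2+t\phi(t)+\int_0^t\frac{G^2}{\phi}\right\}.\tag{6}$$

We shall also use the elementary bound $\int_0^t1/\phi\le C/\{t\phi(t)\}$.

(a) Let $\theta=\mathbb E_\pi w^2$. The case $\theta=0$ is trivial, and $r(v,0)\le1$ always. So assume $0<\theta\le\phi(1)$, in which case $\mathbb E_\pi w\le\sqrt\theta\le1/2$. We have $G\le\mathbb P(w>1/4)\le16\theta$. Taking $t\phi(t)=\theta$ in (6) proves the claim.

(b) It suffices to consider small $v$. Condition (iii) implies $\mathbb E_\pi w\le v^2\mathbb E_\pi\lambda^2\le Cv^2$. Choose $t\ge 1$ with $t\phi(t)=v^4$, so that $t^2\sim8\log(1/v)$.

We have $G\le\mathbb P(s>1/2)\le Cv^4t^4$. The interval $[0,t/2]$ therefore contributes at most $Cv^8t^9e^{t^2/8}=v^{7+o(1)}$ to the integral in (6).

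Now let $t/2\le x\le t$ and put $L=t/v$. On $\{w>1/4\}$ we have $x\sqrt Z\ge t/(4s)=L/(4\lambda)$. Since $u\phi(u)\le C\min(1,u^{-5})$,

$$G(x)\le C\,\mathbb E_\pi\min\{1,(\lambda/L)^5\}\le CL^{-5}\int_0^Lu^4\,\mathbb P(\lambda>u)\,\mathrm du\le CL^{-4}\log^2L\le Cv^4.$$

Thus $[t/2,t]$ contributes at most $Cv^8/\{t\phi(t)\}=Cv^4$. □

**Lemma 3.** *(a) For $v\ge1$ and all $x$, $|x-\delta_v(x)|\le C+|x|/v^2$.*

*Suppose further that $\pi$ has tail index $\gamma$.*

*(b) For each $\gamma'>\gamma$, we have $|x-\delta_v(x)|\le\sqrt{2\gamma'\log_+(1/v)}+C$ for all $v>0$ and all $x$.*

*(c) For each $\gamma'\in(0,\gamma)$, as $v_0\to0$,*

$$\sup\{\bar w_v(x):\ v\le v_0,\ x^2\le2\gamma'\log(1/v_0)\}\to0.$$

*Proof.* In (a) and (b) it suffices to consider $x\ge1$. We adapt to scale mixtures the Jensen argument used by Jiang and Zhang [2009] to bound the score of a normal mixture. Since $\mathbb E(e^{x^2Z/2}\mid x)=m_v(0)/m_v(x)$,

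$$x-\delta_v(x)=x\,\mathbb E(Z\mid x)\le\min\{x,H(x)/x\},\qquad H(x)=2\log\frac{m_v(0)}{m_v(x)}.\tag{7}$$

Restriction to $s>x$ gives $m_v(x)\ge cJ(x/v)/v$. If $1\le x\le v$, then (5) yields $H(x)\le C+C\log x$, and so $x-\delta_v(x)\le C$. It remains to consider $x\ge\max(1,v)$, where we use $m_v(0)\le1$.

(a) Restriction to $\lambda>1$ gives $m_v(x)\ge cv^{-1}e^{-x^2/(2v^2)}$. Hence $H(x)\le x^2/v^2+2\log x+C$, and (7) applies.

(b) For each $\eta>0$, as $L\to\infty$,

$$J(L)\ge L^{-1-\eta}\,\mathbb P(L<\lambda\le L^{1+\eta})=L^{-1-\eta-\gamma+o(1)}.$$

Thus $J(L)\ge cL^{-1-\gamma'}$ for all $L\ge1$, and $m_v(x)\ge cv^{\gamma'}x^{-1-\gamma'}$. With $t^2=2\gamma'\log_+(1/v)$ we get $H(x)\le t^2+C\log x+C$. Use the first bound in (7) if $x\le t$, and the second otherwise.

(c) For $v\le1$, the denominator in (3) is at least $\mathbb E_\pi(1+\lambda^2)^{-1/2}$. Split the numerator at $w=\zeta$, where $\zeta=1/\log(1/v_0)$. It is at most

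$$\zeta e^{\gamma'}+v_0^{-\gamma'}\,\mathbb P(\lambda>\sqrt\zeta/v_0)=\zeta e^{\gamma'}+v_0^{\gamma-\gamma'+o(1)}\to0.\qquad\square$$

We record two consequences for a prior of index $\gamma$. Fix $0<\gamma_-<\min(\gamma,4)$ and $\gamma_+>\gamma$. Then, for all $v$ and $\mu$,

$$r(v,0)\le Cv^{\gamma_-},\qquad r(v,\mu)\le2\gamma_+\log_+(1/v)+C.\tag{8}$$

The first follows from Lemma 2(a), because $w^2\le s^{\gamma_-}$ and $\mathbb E_\pi\lambda^{\gamma_-}<\infty$. The second follows from Lemma 3(b), with $\gamma<\gamma'<\gamma_+$, and Minkowski's inequality.

### A.2 A lower bound for all tuned estimates

**Lemma 4.** *Let $\pi$ have tail index $\gamma$, and fix $\nu\ge0$ and $0<h<1-\gamma\nu$. Consider a sequence of problems with $q\ge1$ nonzero components, such that*

$$\ell=\log(n/q)\to\infty,\qquad d_1/d_n\le e^{(\nu+o(1))\ell}.$$

*Suppose each nonzero $\mu_i$ equals $\sqrt{2h\ell}$. Then, uniformly over tuned estimates,*

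$$\mathbb E\|\tilde\mu-\mu\|^2\ge(1-o(1))\,2hq\ell .$$

*Proof.* Choose $h_1>h$ and $h_2<1$ with $h_1+\gamma\nu<h_2$. Put $v_0=e^{-h_1\ell/\gamma}$. Call $\tau$ *small* if $\tau d_1\le v_0$, and *large* otherwise.

For small $\tau$, Lemma 3(c) with $\gamma h/h_1<\gamma'<\gamma$ shows that $\bar w_{\tau d_i}(x)=o(1)$, uniformly in $\tau$, $i$ and $|x|\le\sqrt{2h\ell}+\ell^{1/4}$.

For large $\tau$, we have $\gamma\log_+\{1/(\tau d_i)\}\le(h_1+\gamma\nu+o(1))\ell$ for all $i$. Lemma 3(b), with $\gamma'$ close to $\gamma$, shows that eventually $\delta_{\tau d_i}(x)\ge1$ for all such $\tau$, all $i$, and all $x\ge\sqrt{2h_2\ell}$.

The following two events have probability tending to one.

1. At least $2q\ell^3$ null components have $x_i\ge\sqrt{2h_2\ell}$. Their number is binomial with mean $qe^{(1-h_2+o(1))\ell}$, so Chebyshev's inequality applies.
2. All but $o(q)$ signal components have $|x_i-\mu_i|\le\ell^{1/4}$. This follows from Markov's inequality.

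Suppose both occur. If $Q$ gives mass at least $1/\ell$ to large $\tau$, then each component in the first event has $\tilde\mu_i\ge1/\ell$. The loss is then at least $2q\ell$. Otherwise, the signal components with $|x_i-\mu_i|\le\ell^{1/4}$ have $|\tilde\mu_i|\le(o(1)+1/\ell)|x_i|=o(\sqrt\ell)$. The loss is then at least $(1-o(1))2hq\ell$. Neither event depends on $Q$, so the bound is uniform. □

### A.3 Proof of Theorem 1

*Proof.* Put $k=N^{1/4}=\min(\kappa,n^{1/4})$.

(a) Fix $D$, $\mu$ and a ridge parameter $\tau_R$, and write $u_i=\tau_Rd_i$. If $u_1\le1$, then $R_\pi^*\le\|\mu\|^2\le4R_R(\tau_R)$ by (4). So assume $u_1>1$. Then $R_R(\tau_R)\ge1/4$, and $u_i\ge1/\kappa$ for all $i$. We use

$$\tau=\rho\tau_R,\qquad \rho=k^{-(4-\gamma_-)/\gamma_-}.$$

(I) Suppose $u_i\le1$. Lemma 1(a), (8) and (4) give

$$r(\rho u_i,\mu_i)\le Ck^{-(4-\gamma_-)}u_i^{\gamma_-}+3\mu_i^2\le Cr_R(u_i,\mu_i)+Ck^{-4}\,\mathbb 1\{u_i<1/k\}.$$

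If $k=\kappa$, the last term vanishes. If $k=n^{1/4}$, its sum over $i$ is at most $C\le4CR_R(\tau_R)$.

(II) Suppose $u_i>1$. By (8), $r(\rho u_i,\mu_i)\le B$, where $B=2\gamma_+\log(1/\rho)+C$. For $z\ge1$ we have $\min(z,B)\le1+B(1-1/z)$. Take $z=1+\mu_i^2$. Lemma 1(a) and (4) then give

$$r(\rho u_i,\mu_i)\le1+B\frac{\mu_i^2}{1+\mu_i^2}\le(B+4)\,r_R(u_i,\mu_i).$$

Summing over $i$ and taking the infimum over $\tau_R$, we obtain

$$\Gamma_\pi(n,\kappa)\le\frac{2\gamma_+(4-\gamma_-)}{\gamma_-}\log k+C.$$

Part (a) follows on choosing $\gamma_\pm$ close to $\gamma$.

(b) Fix $0<h<1-\gamma/4$ and let $q=\lceil nk^{-4}\log^5k\rceil$. Since $nk^{-4}\ge1$, we have $\ell=\log(n/q)\sim4\log k=\log N$. Set

$$(d_i,\mu_i)=\begin{cases}(\log k,\ \sqrt{2h\ell}),&i\le q,\\ (k^{-1}\log k,\ 0),&i>q.\end{cases}$$

The condition number is $k\le\kappa$, and

$$R_R(1)\le q\left(1+\frac{2h\ell}{\log^4k}\right)+nk^{-4}\log^4k=(1+o(1))q.$$

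Lemma 4 with $\nu=1/4$ shows that every tuned estimate has risk at least $(1-o(1))2hq\log N$. Now choose $h$ close to $1-\gamma/4$. □

### A.4 Proof of Theorem 2

*Proof.* Write the ridge parameter as $\tau_R=j^\nu$ with real $j>0$, and put $u_i=(j/i)^\nu$. Then

$$R_R(\tau_R)=V+\sum_{i=1}^n\frac{\mu_i^2}{(1+u_i^2)^2},\qquad V=\sum_{i=1}^n\{1+(i/j)^{2\nu}\}^{-2}.$$

Comparison with an integral gives

$$j\int_{1/j}^{n/j}(1+x^{2\nu})^{-2}\,\mathrm dx\le V\le c_\nu j.\tag{9}$$

Differentiation shows that, for $B>0$,

$$\min_{z>0}\left\{c_\nu z+\frac{Bz^{-4\nu}}{4\nu+1}\right\}=\frac B{\Psi_\nu(B)}.\tag{10}$$

(I) *Lower bound.* Fix $0<h<1-\gamma\nu$. Let $q=\lceil\log n\rceil$ and $B=2h\log(n/q)$. Take $\mu_i=\sqrt B$ for $i\le q$, and $\mu_i=0$ otherwise. Lemma 4 gives $R_\pi^*\ge(1-o(1))qB$. With $z$ the minimizer in (10) and $j=qz$,

$$R_R(\tau_R)\le c_\nu j+B\sum_{i\le q}(i/j)^{4\nu}=(1+o(1))\frac{qB}{\Psi_\nu(B)}.$$

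Hence $\Gamma_\pi(D)\ge(1-o(1))\Psi_\nu(B)$. Now let $h$ increase to $1-\gamma\nu$.

(II) *Upper bound.* Fix $\varepsilon\in(0,1)$. By (9) we can choose $M>1$ so that $V\ge(1-\varepsilon)c_\nu j$ for $M\le j\le n/M$. Enlarge $M$ so that also $(1+u^2)^{-2}\ge(1-\varepsilon)u^{-4}$ for $u\ge M$.

If $j<M$, then $R_\pi^*\le\|\mu\|^2\le C_MR_R(\tau_R)$. If $j>n/M$, then $V\ge c_Mn$, while $R_\pi(1/d_n)\le Cn$ by (8). In both cases the ratio is bounded.

Now let $M\le j\le n/M$. Use $\tau=\rho\tau_R$ with $\rho=n^{-(1-\nu\gamma_-)/\gamma_-}$. Since $\nu\gamma_-<1$, (8) gives

$$\sum_i r(\rho u_i,0)\le C\rho^{\gamma_-}j^{\nu\gamma_-}n^{1-\nu\gamma_-}\le Cj.$$

By Lemma 1(a), the components with $u_i\le M$ therefore contribute at most $C_MR_R(\tau_R)$.

There are at most $j$ other components. By Lemma 1(a) and (8), each has risk at most $1+Bf_i$, where

$$B=2\gamma_+\log(1/\rho)+C,\qquad f_i=\min(\mu_i^2/B,1).$$

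Let $F$ be the sum of $f_i$ over these components. Then $R_\pi(\tau)\le C_MR_R(\tau_R)+BF$, and we may assume $F>0$. As $0\le f_i\le1$, we have $\sum f_ii^{4\nu}\ge\int_0^Fx^{4\nu}\,\mathrm dx$. Using (10) with $z=j/F$,

$$R_R(\tau_R)\ge(1-\varepsilon)\left\{c_\nu j+\frac{BF^{4\nu+1}}{(4\nu+1)j^{4\nu}}\right\}\ge(1-\varepsilon)\frac{BF}{\Psi_\nu(B)}.$$

Thus $\Gamma_\pi(D)\le C_M+\Psi_\nu(B)/(1-\varepsilon)$. Let $n\to\infty$, and then $\varepsilon\to0$ and $\gamma_\pm\to\gamma$. □

### A.5 Proof of Theorem 3

*Proof.* Clearly (ii) implies (i).

Assume (iii). For $v\le1$, Lemmas 1(a) and 2(b) give $r(v,\mu)\le C(v^4+\mu^2)$. For $v\ge1$, Lemma 3(a) gives $r(v,\mu)\le C(1+\mu^2/v^4)$. By (4), both bounds are at most $Cr_R(v,\mu)$, which proves (ii).

It remains to show that $\Gamma_\pi=\infty$ when (iii) fails. Put $v_L=\sqrt{\log L}/L$. If $\mathbb P(L<\lambda\le2L)$ were $O(v_L^4)$, summation over dyadic intervals would give (iii). So, along some sequence $L\to\infty$,

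$$\mathbb P(L<\lambda\le2L)\ge K_Lv_L^4,\qquad K_L\to\infty.$$

We may assume $K_L\le\log L$. Define $t\ge1$ by $t\phi(t)=K_Lv_L^4$, so that $t^2\sim8\log L$. We claim that for each fixed $M>1$, and all large $L$ in the sequence,

$$r(v,0)\ge c_MK_Lv_L^4\qquad\text{for }v_L/M\le v\le Mv_L.\tag{11}$$

(I) Suppose $\mathbb P(1/t<s\le1)>v_L$. Then $\bar w_v(0)\ge\mathbb E_\pi[w\sqrt Z]\ge cv_L/t^2$. Hence $r(v,0)\ge cv_L^2/t^4$, which exceeds $K_Lv_L^4$ for large $L$.

(II) Suppose $\mathbb P(1/t<s\le1)\le v_L$. Since $w\le1/8$ implies $s\le1$, for large $L$ we have

$$\mathbb E_\pi[\Lambda(t);\ w\le1/8]\le e^{1/2}+v_Le^{t^2/16}\le2.$$

On $\{L<\lambda\le2L\}$ we have $w>1/8$, and $t\sqrt Z$ lies between two positive constants depending on $M$. Since $\Lambda(t)=t\sqrt Z\phi(t\sqrt Z)/\{t\phi(t)\}$, it follows that

$$\mathbb E_\pi[\Lambda(t);\ w>1/8]\ge c_M.$$

By (3), these two bounds give $\bar w_v(t)\ge c_M$. By monotonicity of $\bar w_v$,

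$$r(v,0)\ge c_M\int_t^\infty x^2\phi(x)\,\mathrm dx\ge c_M\,t\phi(t).$$

This proves (11).

Now fix $A>1$. Take $(d_1,\mu_1)=(\sqrt A,A)$, followed by $\lceil v_L^{-4}\rceil$ components with $(d_i,\mu_i)=(v_L,0)$. Then $R_R(1)\le4$. By Lemma 1 we can choose $M$, independently of $L$, so that both of the following hold for large $L$.

- For $\tau\le1/M$, the first component has risk at least $A^2/2$.
- For $\tau\ge M$, the null components have total risk at least $cM^4\ge A^2/2$.

For $1/M\le\tau\le M$, (11) gives total risk at least $c_MK_L$, which tends to infinity. Hence $R_\pi^*\ge A^2/2$ for large $L$ in the sequence. Therefore $\Gamma_\pi\ge A^2/8$ for every $A>1$. □

### A.6 Proof of Theorem 4

*Proof.* (a) We may assume $\varepsilon,\eta\le1$. It suffices to prove $r(v,\mu)\le(1+\varepsilon)r_R(v,\mu)$. Put $z=1/(1+v^2)$, so that $r_R=z^2\mu^2+(1-z)^2$.

The identity of Stein [1981], applied to (3), gives

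$$r(v,\mu)=\mathbb E_\mu\Big[1-2\mathbb E(Z\mid x)+x^2\big\{2\mathbb E(Z^2\mid x)-\mathbb E(Z\mid x)^2\big\}\Big].$$

This is the form of SURE obtained by Bhadra et al. [2019] for the horseshoe and by Deb [2021] for the TPB prior. Since $\lambda\ge1$, we have $Z\le z$. The expression in braces is therefore at most $2z\mathbb E(Z\mid x)-\mathbb E(Z\mid x)^2\le z^2$. Consequently

$$r(v,\mu)\le1+z^2(1+\mu^2)=r_R(v,\mu)+2z.$$

Put $M=4/\varepsilon$. If $z\le\varepsilon/8$, then $r_R\ge1/4$ and so $2z\le\varepsilon r_R$. If $z>\varepsilon/8$ and $|\mu|\ge M$, then $2z\le\varepsilon z^2\mu^2\le\varepsilon r_R$.

There remains the case $z>\varepsilon/8$ and $|\mu|<M$. Let $g(x)=\delta_v(x)-(1-z)x$, and put $\tilde s^2=(1-z)(\lambda^2-1)$. Let $\tilde w(x)$ be the posterior weight (3) computed with $\tilde s$ in place of $s$. Since $Z=z/(1+\tilde s^2)$,

$$g(x)=zx\,\tilde w(x\sqrt z),\qquad\text{and hence}\qquad |g(x)|\le|x|\,\tilde w(x).$$

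Lemma 2(a) gives $\mathbb E_0g^2\le C\,\mathbb E_\pi\tilde s^4\le C\eta(1-z)^2$.

Next, $g^2$ is even, $|g(x)|\le|x|$, and $\cosh\mu x\le1+\mu^2x^2\cosh Mx$. By the Cauchy–Schwarz inequality,

$$\mathbb E_\mu g^2\le\mathbb E_0g^2+\mu^2\,\mathbb E_0\big[|g|\,|x|^3\cosh Mx\big]\le C\eta(1-z)^2+C_\varepsilon\sqrt\eta\,\mu^2\le C_\varepsilon\sqrt\eta\;r_R.$$

These constants do not depend on $\pi$. Minkowski's inequality gives $\sqrt r\le\sqrt{r_R}+(\mathbb E_\mu g^2)^{1/2}$, and a sufficiently small $\eta$ finishes the proof.

(b) By Lemma 1(b), there is a $c_0>0$ with $\bar w_v(x)\ge c_0$ for all $v\ge1$ and all $x$. Choose $\omega>0$ such that $w_*=\omega^2/(1+\omega^2)<c_0$. Averaging over $\mu\sim\mathcal N(0,\omega^2)$,

$$\mathbb E\,r(v,\mu)=w_*+\mathbb E\big[x^2\{\bar w_v(x)-w_*\}^2\big],\qquad x\sim\mathcal N(0,1+\omega^2).$$

For $v\ge1$ the last term is at least $(c_0-w_*)^2$. On $0\le v\le1$ it is continuous and positive, because $\bar w_0=0$ and, as $\pi$ is not a point mass, $\bar w_v$ is strictly increasing in $|x|$ for $v>0$. Hence $\inf_v\mathbb E\,r(v,\mu)>w_*$.

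Take $D=I$, and let $\mu_i$ be the $i/(n+1)$ quantile of $\mathcal N(0,\omega^2)$. The empirical distribution of the $\mu_i$ converges to $\mathcal N(0,\omega^2)$, together with its second moment. Thus $R_R^*/n\to w_*$.

Since $|\delta_v(x)|\le|x|$, the functions $r(v,\cdot)$ are equicontinuous on compact sets. They are also bounded by $1+\mu^2$. Therefore $R_\pi(v)/n\to\mathbb E\,r(v,\mu)$ uniformly in $v$, and $R_\pi^*>R_R^*$ for large $n$. □

### A.7 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Put $\ell=\log(n/q)$. With $\tau=e^{-\ell/\gamma_-}$, the bounds (8) give

$$\sup_{\mu\in\Theta_q}R_\pi(\tau)\le2(\gamma_+/\gamma_-)\,q\ell+Cq.$$

Letting $\gamma_+\downarrow\gamma$ and $\gamma_-\uparrow\min(\gamma,4)$ proves the upper bound.

For $\gamma\le4$, the lower bound follows from Lemma 4 with $\nu=0$ and $h\uparrow1$.

For $\gamma>4$, fix $h\in(0,1)$ and put $v_0=e^{-h\ell/4}$. Take $q$ nonzero components, each with

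$$\mu_i^2=2h\gamma\log(1/v_0)=h^2\gamma\ell/2.$$

If $\tau\le v_0$, Lemma 3(c) with $h\gamma<\gamma'<\gamma$ shows that each has risk at least $(1-o(1))\mu_i^2$, uniformly in $\tau$. If $\tau>v_0$, Lemma 1(b) shows that the null components have total risk at least $c(n-q)v_0^4\ge cqe^{(1-h)\ell}$, which is of larger order than $q\ell$. Letting $h\uparrow1$ proves the lower bound. □

*Proof of Corollary 1.* Theorem 1 excludes $\gamma<4$, and Proposition 1 excludes $\gamma>4$.

For the converse, let $\xi\ge0$ satisfy

$$\mathbb P(\xi>u)=(1+u)^{-2}\{\log(e+u)\}^{-2},$$

and set $\lambda^2=1+\theta\xi$ with $\theta>0$. This prior satisfies (A) and has tail index four, so it attains the sparse minimax constant by Proposition 1. Since $\mathbb E\xi^2<\infty$, Theorem 4(a) applies for all sufficiently small $\theta$. □
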